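# A short proof of near minimaxity for multivariate wavelet denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the near minimaxity theorem of Aminghafari, Cheze and Poggi for multivariate soft thresholding. The noise is Gaussian with known covariance, and the number of approximation coefficients is bounded. The signals lie in a ball of $B^\alpha_{r,q}$ with $r,q\ge1$ and $1/r<\alpha<d$, where $d$ is the number of vanishing moments of the wavelet. The dependence of the constant on the noise level, which cannot be entirely avoided, is made explicit. The proof writes the detail coefficients as combinations of finite differences and bounds them from the definition of the Besov norm. It uses neither Donoho's univariate theorem nor the wavelet characterization of Besov spaces, and it requires no smoothness of the wavelet.

*Keywords:* Multivariate denoising; Wavelets; Besov spaces; Minimax risk

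## 1. Introduction

Wavelet thresholding acts on the discrete transform of a finite sample, whereas a Besov condition concerns a function of a continuous variable. Much of the work in a minimax theorem for sampled data goes into connecting the two. This paper makes the connection through finite differences, and obtains a short and complete proof of the main theorem (Proposition 2) of Aminghafari et al. (2006).

The model is

$$X(t)=f(t/n)+\varepsilon(t),\qquad t=1,\dots,n, \tag{1}$$

where $n\ge2$ is a power of two and $f=(f^1,\dots,f^p)$ is defined on $[0,1]$. The row vectors $\varepsilon(t)$ are independent $N(0,\Sigma_\varepsilon)$, with $\Sigma_\varepsilon$ known and positive definite. The scalar and multivariate risks are

$$R(g,\hat g)=\sum_{t=1}^nE\big(\hat g(t/n)-g(t/n)\big)^2,\qquad R_M(f,\hat f)=\sum_{i=1}^pR(f^i,\hat f^i).$$

Let $\mathcal F_D$ be the ball of radius $D$ in $B^\alpha_{r,q}$. When one function is observed in Gaussian white noise of variance $\sigma^2$, the minimax risk is

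$$R^*(\sigma,D)=\inf_{\hat g}\sup_{g\in\mathcal F_D}R(g,\hat g).$$

The estimator $\hat f^*$ of Aminghafari et al. diagonalizes $\Sigma_\varepsilon$ and applies universal soft thresholding in the new basis. Their theorem states that

$$\sup_{f\in(\mathcal F_C)^p}R_M(f,\hat f^*)\le c_1\,p\log(n)\,R^*(\sigma,C\sqrt p) \tag{2}$$

for a $C^k$ wavelet $\psi$ with $d$ vanishing moments and $1/r<\alpha<\min(k,d)$.

We prove (2) for $1\le r,q\le\infty$ and $1/r<\alpha<d$. Two points are implicit in the original statement. First, the number of unthresholded approximation coefficients stays bounded, which corresponds to the fixed coarsest level of Donoho (1995). Second, the variance $\sigma^2$ of the scalar problem has to be specified. We allow every $\sigma>0$. Whenever $\operatorname{trace}(\Sigma_\varepsilon)/p\le\sigma^2\le npC^2$, our constant $c_1$ is free of $n$, $p$, $C$, $\sigma$ and $\Sigma_\varepsilon$. Outside this range it carries two explicit factors, neither of which can be deleted (Remark 1).

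Let us recall the earlier approaches. Aminghafari et al. reduce (2) to Theorem 1.2 of Donoho (1995). That theorem rests on interpolating and boundary-corrected wavelet transforms, on the wavelet characterization of Besov spaces, and on minimax theory for solid orthosymmetric sets. Later treatments of sampled data, aimed at sharper results, compare the empirical coefficients with the true wavelet coefficients (Donoho and Johnstone, 1999; Johnstone and Silverman, 2005).

In the present proof the true wavelet coefficients never appear. A filter with vanishing moments contains a difference operator as a factor (see Daubechies, 1992; Percival and Walden, 2000), and the Besov norm is defined by the size of differences. It only remains to pass from an integral to a sum over a grid. Inequalities doing so are known in approximation theory (see Kamont, 1997; Jaming and Malinnikova, 2016; Kolomoitsev and Lomako, 2022, for related results), and we prove the one we need by the classical device of Steklov averages.

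The simplification lies in this route from the function to its discrete transform. The other ideas are borrowed, and are proved again here. They are the oracle inequality (Donoho and Johnstone, 1994), the summation over levels (see Donoho et al., 1995), the hypercube lower bound (Assouad, 1983), and the change of basis with radius $C\sqrt p$ (Aminghafari et al., 2006).

The paper has two main sections. Section 2 is deterministic and shows that the detail coefficients are sparse. Section 3 describes the procedure, bounds the risks and proves (2).

## 2. Wavelet coefficients of sampled functions

### 2.1. Notation

Fix $1\le r,q\le\infty$ and a compactly supported orthogonal wavelet $\psi$ with $d$ vanishing moments. Let $1/r<\alpha<d$ and $\nu=\lfloor\alpha\rfloor+1$, so that $\alpha<\nu\le d$. The letter $c$ denotes positive constants depending only on $\alpha,r,q,\psi$.

For a function $v$ on a compact interval $I$, put

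$$\Delta_sv(x)=\sum_{l=0}^\nu(-1)^l\binom\nu l v(x+ls)\qquad\text{when }[x,x+\nu s]\subset I.$$

The $L^r$ norm $\|\cdot\|_r$ of a function is always taken over its domain. With $\omega(v,s)=\sup_{0<y\le s}\|\Delta_yv\|_r$, the Besov norm on $[0,1]$ is (DeVore and Lorentz, 1993)

$$\|g\|^\alpha_{r,q}=\|g\|_r+\big\|s^{-\alpha}\omega(g,s)\big\|_{L^q((0,\infty),\,ds/s)}.$$

As the model requires, elements of $\mathcal F_D$ are taken to be continuous. Set $|v|_\alpha=\sup_{s>0}s^{-\alpha}\omega(v,s)$. Since $\omega(g,\cdot)$ is nondecreasing, restricting the $L^q$ norm to $[s,2s]$ shows that

$$\|g\|_r+|g|_\alpha\le cD\qquad\text{for }g\in\mathcal F_D. \tag{3}$$

Let $W$ be the orthogonal $n\times n$ matrix of the periodic discrete wavelet transform at level $J$ (Percival and Walden, 2000). The signals are not assumed to be periodic. Write the scaling and wavelet filters as polynomials $H$ and $G$ of degree less than $L$. At level $j\le J$, the detail coefficients of $y_t=g(t/n)$, $1\le t\le n$, are

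$$\theta_{j,m}=\sum_lw_l\,y_{2^jm+l+1},\qquad 0\le m<n2^{-j},$$

where the index of $y$ is read modulo $n$ and

$$w(z)=\sum_lw_lz^l=G\big(z^{2^{j-1}}\big)H_{j-1}(z),\qquad H_{j-1}(z)=\prod_{i=0}^{j-2}H\big(z^{2^i}\big).$$

Both $w$ and $H_{j-1}$ have degree less than $L2^j$. Other indexing conventions reverse the filters or shift $w$ by fewer than $2^j$ places, which at most replaces $L$ by $L+1$ below.

Let $\phi$ be the scaling function. The Fourier transforms satisfy $\hat\psi(2x)=2^{-1/2}G(e^{-\mathrm ix})\hat\phi(x)$ and $\hat\phi(0)\ne0$, so the vanishing moments give $G(z)=(1-z)^\nu Q(z)$ for a polynomial $Q$. The coefficients of $H_{j-1}$ are the coordinates of $2^{-(j-1)/2}\phi(2^{-(j-1)}\cdot)$ in the orthonormal system $\phi(\cdot-l)$. Their $\ell^2$ norm is therefore $1$, and their $\ell^1$ norm is at most $\sqrt{L2^j}$. With $b(z)=Q(z^{2^{j-1}})H_{j-1}(z)$, we obtain

$$w(z)=\big(1-z^{2^{j-1}}\big)^\nu b(z),\qquad \sum_l|b_l|+\sum_l|w_l|\le c\,2^{j/2}. \tag{4}$$

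### 2.2. Sampling inequality

For a finite set $S$, let $\|v\|_S$ denote the $\ell^r$ norm of $(v(x))_{x\in S}$.

**Proposition 1.** *Let $v$ be continuous on $I$ and let $h>0$. Suppose that the points of $S$ are at least $h$ apart and that $[x,x+2\nu h]\subset I$ for all $x\in S$. Then*

$$\|v\|_S\le c\,h^{-1/r}\big(\|v\|_r+h^\alpha|v|_\alpha\big).$$

**Proof.** For $0<s\le h$, define

$$A_sv(x)=v(x)-\frac1s\int_0^s\Delta_yv(x)\,dy=\sum_{l=1}^\nu(-1)^{l+1}\binom\nu l\frac1{ls}\int_x^{x+ls}v.$$

If $u$ is continuous on an interval containing $[x,x+\nu s]$ for all $x\in S$, we have

$$\|v-A_sv\|_r\le s^\alpha|v|_\alpha,\qquad \|A_su\|_S\le2^\nu s^{-1/r}\|u\|_r. \tag{5}$$

The first bound is Minkowski's inequality. The second is clear for $r=\infty$. For $r<\infty$, the intervals $[x,x+ls)$, $x\in S$, cover each point at most $l$ times, so Jensen's inequality gives

$$\sum_{x\in S}\Big|\frac1{ls}\int_x^{x+ls}u\Big|^r\le\frac1{ls}\sum_{x\in S}\int_x^{x+ls}|u|^r\le\frac1s\|u\|_r^r .$$

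The operators $A_s$ commute, being integrals of translations. Thus, on $S$,

$$A_{s/2}v-A_sv=A_{s/2}(v-A_sv)-A_s(v-A_{s/2}v),$$

and (5) yields $\|A_{s/2}v-A_sv\|_S\le c\,s^{\alpha-1/r}|v|_\alpha$. By continuity, $A_sv\to v$ on $S$ as $s\to0$. Since $\alpha>1/r$, summing over $s=h,h/2,h/4,\dots$ gives

$$\|v-A_hv\|_S\le c\,h^{\alpha-1/r}|v|_\alpha.$$

Finally, $\|A_hv\|_S\le2^\nu h^{-1/r}\|v\|_r$ by (5). □

Take $h=1/(4\nu)$ and $S=\{x\}$ with $x\le1/2$. Applying Proposition 1 to $g$ and to $g(1-\cdot)$ gives

$$\|g\|_\infty\le cD\qquad\text{for }g\in\mathcal F_D. \tag{6}$$

### 2.3. Sparsity

For $\sigma,D>0$, set

$$M=\big(nD^2/\sigma^2\big)^{1/(2\alpha+1)},\qquad\text{so that}\quad D\sqrt n=\sigma M^{\alpha+1/2}. \tag{7}$$

**Proposition 2.** *The detail coefficients of every $g\in\mathcal F_D$ satisfy*

$$\sum_{j,m}\min(\theta_{j,m}^2,\sigma^2)\le c\,\sigma^2\min(n,M).$$

**Proof.** There are fewer than $n$ terms, so it suffices to bound $\sum_{j,m}\min(\theta_{j,m}^2/\sigma^2,1)$ by $cM$. Fix a level $j$, and put $K=n2^{-j}$ and $h=1/(2K)$. Call $m$ *interior* if $m+L+\nu\le K$.

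For interior $m$ no index wraps around, and (4) gives

$$\theta_{j,m}=\sum_lb_l\,v\Big(\frac mK+\frac{l+1}n\Big),\qquad v=\Delta_hg.$$

The function $v$ is defined on $[0,1-\nu h]$. By (3) and the identity $\Delta_sv=\Delta_h\Delta_sg$, it satisfies $\|v\|_r\le cDh^\alpha$ and $|v|_\alpha\le cD$. For fixed $l\le\deg b$, the points $x=m/K+(l+1)/n$ are $2h$ apart and satisfy $x+\nu h\le(m+L)/K\le1-2\nu h$. So Proposition 1 applies for each $l$, and the triangle inequality with (4) gives

$$\big\|(\theta_{j,m})_{m\text{ interior}}\big\|_{\ell^r}\le c\sqrt{n/K}\;Dh^{\alpha-1/r}\le c\,\sigma K^{1/r}(M/K)^{\alpha+1/2}. \tag{8}$$

Let $\rho=\min(r,2)$ and $\delta=\rho(\alpha+1/2)-1$. Then $\delta>0$ because $\alpha>1/r$. By $\min(x^2,1)\le|x|^\rho$, Hölder's inequality and (8), the interior terms contribute at most

$$cK(M/K)^{1+\delta}=cM(M/K)^\delta.$$

They also contribute at most $K$, since each is at most $1$.

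At most $L+\nu$ indices are not interior. For these, (4) and (6) give $\theta_{j,m}^2/\sigma^2\le cM^{2\alpha+1}/K$. Since $\min(x,1)\le x^{1/(2\alpha+1)}$ for $x\ge0$, they contribute at most $cMK^{-1/(2\alpha+1)}$.

As $j$ varies, $K$ takes distinct values in $\{1,2,4,\dots\}$. The total is thus bounded by three geometric sums:

$$\sum_{K\le M}K+cM\sum_{K>M}(M/K)^\delta+cM\sum_KK^{-1/(2\alpha+1)}\le cM.\qquad\square$$

## 3. Multivariate wavelet denoising

### 3.1. Procedure

Write $\Sigma_\varepsilon=V\operatorname{diag}(\lambda_1,\dots,\lambda_p)V^{\mathrm T}$ with $V$ orthogonal, and let $\bar\lambda=p^{-1}\sum_i\lambda_i$. Let $X$ be the $n\times p$ matrix of observations and $d_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. The estimator $\hat f^*$ of Aminghafari et al. (2006) is computed as follows.

- *Step* 1: Form the matrix $WXV$.
- *Step* 2: In column $i$, apply $d_{t_i}$ with $t_i=\sqrt{2\lambda_i\log n}$ to the detail coefficients, and keep the $n2^{-J}$ approximation coefficients. Call the result $U$.
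- *Step* 3: Return $W^{\mathrm T}UV^{\mathrm T}$.

### 3.2. Theoretical results

#### 3.2.1. Risk for one coefficient

The next statement is the oracle inequality of Donoho and Johnstone (1994) with a cruder leading constant. Its proof starts from the deterministic shrinkage property used by Donoho (1995).

**Proposition 3.** *If $Z\sim N(0,\lambda)$ and $t=\sqrt{2\lambda\log n}$, then for every real $\theta$,*

$$E\big(d_t(\theta+Z)-\theta\big)^2\le16\log(n)\min(\theta^2,\lambda)+2\lambda/n.$$

**Proof.** If $|z|\le t$, then $d_t(\theta+z)$ lies between $0$ and $\theta$, and within $2t$ of $\theta$. Since $d_t$ is $1$-Lipschitz, comparing an arbitrary $z$ with the nearest point of $[-t,t]$ gives

$$|d_t(\theta+z)-\theta|\le\min(|\theta|,2t)+(|z|-t)_+ .$$

The density $\gamma$ of $Z$ satisfies $\gamma(t+y)\le e^{-t^2/(2\lambda)}\gamma(y)=\gamma(y)/n$ for $y\ge0$, so $E(|Z|-t)_+^2\le\lambda/n$. The risk is therefore at most $2\min(\theta^2,8\lambda\log n)+2\lambda/n$. This gives the claim, since $8\log n\ge1$. □

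#### 3.2.2. Lower bound

**Proposition 4.** *For all $\sigma,D>0$, with $M$ given by (7),*

$$\sigma^2\big(1+\min(n,M)\big)\le c\Big(1+\frac{\sigma^2}{nD^2}\Big)R^*(\sigma,D).$$

**Proof.** Fix a smooth function $B:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Let $K$ be the largest power of two not exceeding $\min(n,\max(1,M))$. For $a>0$ and $\xi\in\{-1,1\}^K$, put

$$g_\xi(x)=a\sum_{m=1}^K\xi_mB(Kx-m),\qquad 0\le x\le1.$$

The supports are disjoint, so $\|g_\xi\|_\infty\le a$ and $\|g_\xi^{(\nu)}\|_\infty\le caK^\nu$. Hence $\omega(g_\xi,s)\le ca\min(1,(Ks)^\nu)$. Since $0<\alpha<\nu$, this gives $\|g_\xi\|^\alpha_{r,q}\le c_0aK^\alpha$ for a constant $c_0\ge1$. All the $g_\xi$ belong to $\mathcal F_D$ if we choose

$$a=c_0^{-1}\min\big(\sigma\sqrt{K/n},\,DK^{-\alpha}\big).$$

The vectors $u_m=(aB(Kt/n-m))_{1\le t\le n}$ have disjoint supports. Each has at most $n/K$ nonzero entries, and at least $n/(4K)$ entries equal to $a$ (those with $-1/4\le Kt/n-m\le0$). Their Euclidean norms $\mu_m$ thus satisfy

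$$na^2/(4K)\le\mu_m^2\le na^2/K\le\sigma^2.$$

Draw $\xi$ uniformly. Guessing $\xi_m$ from the data amounts to testing $N(\mu_m,\sigma^2)$ against $N(-\mu_m,\sigma^2)$ with equal prior weights. Every guess is therefore wrong with probability at least $\Phi(-\mu_m/\sigma)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

An estimator $\hat g$ provides a guess, namely the sign of its inner product with $u_m$. When this guess is wrong, the squared error in the direction $u_m$ is at least $\mu_m^2$. Adding over these orthogonal directions,

$$R^*(\sigma,D)\ge\Phi(-1)\,na^2/4\ge c\min\big(K\sigma^2,\,nD^2K^{-2\alpha}\big).$$

If $M\ge1$, then $K\le M$ and the minimum equals $K\sigma^2\ge\sigma^2(1+\min(n,M))/4$. If $M<1$, then $K=1$ and the minimum equals $nD^2$, while $\sigma^2(1+\min(n,M))\le2\sigma^2$. The claim follows in both cases. □

#### 3.2.3. Near minimaxity

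**Proposition 5.** *Let $1\le r,q\le\infty$, $1/r<\alpha<d$ and $n2^{-J}\le N_0$. There is a constant $c_2$, depending only on $\alpha,r,q,\psi$ and $N_0$, such that in model (1), for all $C,\sigma>0$,*

$$\sup_{f\in(\mathcal F_C)^p}R_M(f,\hat f^*)\le c_2\Big(1+\frac{\bar\lambda}{\sigma^2}\Big)\Big(1+\frac{\sigma^2}{npC^2}\Big)\,p\log(n)\,R^*(\sigma,C\sqrt p). \tag{9}$$

*In particular, let $\sigma^2\ge\bar\lambda$, for instance $\sigma^2=\max_i\lambda_i$. Then (2) holds for all $n$ and $p$ with $c_1=2c_2(1+\sigma^2/C^2)$, and with $c_1=4c_2$ as soon as $npC^2\ge\sigma^2$.*

**Proof.** Put $D=C\sqrt p$ and $\tilde f=fV$. Each column of $V$ has $\ell^1$ norm at most $\sqrt p$, so $\tilde f^i\in\mathcal F_D$. Let $\theta^i_{j,m}$ be the detail coefficients of $\tilde f^i$. Column $i$ of $WXV$ is the transform of the samples of $\tilde f^i$, plus noise with $N(0,\lambda_i)$ entries.

Since $W$ and $V$ are orthogonal, the risk can be computed coefficient by coefficient. Proposition 3 gives

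$$R_M(f,\hat f^*)\le\sum_{i=1}^p\Big[(n2^{-J}+2)\lambda_i+16\log(n)\sum_{j,m}\min\big((\theta^i_{j,m})^2,\lambda_i\big)\Big]. \tag{10}$$

Now $\min(\theta^2,\lambda_i)\le(1+\lambda_i/\sigma^2)\min(\theta^2,\sigma^2)$. By Proposition 2, the right-hand side of (10) is at most

$$cN_0\Big(1+\frac{\bar\lambda}{\sigma^2}\Big)\,p\log(n)\;\sigma^2\big(1+\min(n,M)\big).$$

Proposition 4 turns this into (9). □

**Remark 1.** Some provision on the noise and on $J$ is needed in any form of (2). The approximation coefficients alone give $R_M(f,\hat f^*)\ge n2^{-J}p\bar\lambda$, whereas the zero estimator and (6) give $R^*(\sigma,C\sqrt p)\le cnpC^2$. Letting $\bar\lambda\to\infty$ with $\sigma$ fixed, and then with $\sigma^2=\bar\lambda$, shows that neither factor in parentheses can be deleted from (9).

Likewise, for fixed $\sigma$ and $D$, Propositions 2 and 3 with $2^J=n$ give $\log(n)R^*(\sigma,D)=o(n)$. So (2) fails if $J$ stays fixed as $n\to\infty$. For arbitrary $J$, (10) shows that (9) holds, with the constant for $N_0=1$, once the unavoidable term $n2^{-J}p\bar\lambda$ is added to its right-hand side.

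**Remark 2.** The Besov norm enters only through (3), the bound on $\|g_\xi\|^\alpha_{r,q}$ and the triangle inequality. Any equivalent norm may therefore be used, with a change of constants.

**Remark 3.** Aminghafari et al. (2006) work with norms, which is why we take $r,q\ge1$. If $0<\min(r,q)<1$, then (9) remains true with $c_2$ depending also on $p$. The quasi-triangle inequality places each $\tilde f^i$ in a ball of radius $c_pC$, and Propositions 3 and 4 are unchanged. Only (6) and (8) need another argument, and only when $r<1$.

In that case we fix $1/r<\beta<\alpha$ and quote the classical embedding of $B^\beta_{r,r}$ into the continuous functions (see DeVore and Popov, 1988). On an interval $I$ of length $\ell$ it reads

$$\sup_I|v|^r\le\frac c\ell\Big(\|v\|_r^r+\ell^{\beta r}\int_0^\ell\|\Delta_sv\|_r^r\,s^{-\beta r-1}\,ds\Big).$$

Taking $v=g$ gives (6). Next, apply it to the restrictions of $\Delta_hg$ to $I_m=[m/K,(m+L)/K]$, for interior $m$. These intervals cover almost every point at most $L$ times, so summing gives $\sum_m\sup_{I_m}|\Delta_hg|^r\le cD^rh^{\alpha r-1}$. Since $|\theta_{j,m}|\le c2^{j/2}\sup_{I_m}|\Delta_hg|$ by (4), we recover (8).

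## 4. Conclusion

For known noise covariance and a bounded number of approximation coefficients, the near minimaxity of multivariate soft thresholding has been derived directly from the definition of the Besov norm. The wavelet is used only through the orthogonality of $W$, the length of its filters and the factorization (4), so the original condition $\alpha<k$ is not needed.

Like the original theorem, Proposition 5 does not cover an estimated covariance matrix or the additional principal component step used in practice. Risk bounds for these two variants are natural subjects for further work.
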